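# Learning From Noisy Labels By Cross-Examination Of Annotators: The Optimal Number Of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Image collections are often labelled by many annotators of unknown skill, with one label per image and no ground truth. Tanno et al. learned a classifier and the annotators' confusion matrices together from such data, and justified their method for an exactly fitted model. We determine how many labels the task takes, up to logarithmic factors. First, we reduce learning under any annotator model to a two-hypothesis test that involves no images, and we prove a converse for sufficiently rich classifier families. It follows that one label per image is minimax optimal: neither repeated labelling nor a gold standard as large as the training set saves more than logarithmic factors. Second, we solve the test for unrestricted confusion matrices. This gives the optimal number of labels as a function of the number of annotators, the number of classes, the quality of the crowd, the dimension of the classifier family and the target error. It can be far smaller than the number of entries in the confusion matrices. The estimator tolerates moderate image-dependent noise. Our guarantees are statistical, and we do not claim computational efficiency.

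## 1. Introduction

Annotators make different mistakes, and a learner benefits from knowing who makes which. Two kinds of extra data are commonly collected for this purpose: *gold* questions, whose true class is known, and *repeated* labels on the same image. Both are expensive. Tanno et al. [1] showed experimentally that one can do without either. They fit a confusion matrix (CM) for each annotator together with the classifier, and they proved that the exact fit of smallest trace is correct when the true and fitted mean CMs are diagonally dominant. This leaves open how many labels are needed, and how much is lost by giving up gold and repetition.

Existing theory falls into two groups. Work on *aggregation* [2, 3, 4] has optimal rates, but it ignores the images and needs repeated labels. Work on *joint learning*, which follows Raykar et al. [5], can handle single labels, but its guarantees are upper bounds that grow at least linearly with the number $R$ of annotators. Khetan et al. [6] treat two classes. They need order $R\log R$ labels and obtain excess error of order $\sqrt{d/n}$ from $n$ labels in dimension $d$. By comparing their upper bounds, they recommend one label per image when annotators are at least 82.5% accurate. The general bound of Wang et al. [7] adds the number of CM entries to $d$. The bound of Ibrahim et al. [8] assumes class specialists and needs at least order $R^3$ labels.

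In this paper we give matching bounds. Let there be $L$ classes, let $P=RL^2$ be the number of CM entries, and let $D=d/\varepsilon$ for target error $\varepsilon$. Suppose any two CM columns are at squared Hellinger distance at least of order $I$, on average over annotators. Up to logarithmic factors, the minimax number of labels is

$$
N=\max\left\{\frac DI,\ \min\left\{\frac{P^{3/4}D^{1/4}}{I},\ \frac{P^{2/3}D^{1/3}}{I^{4/3}},\ \frac{(PLD)^{1/2}}{I^{2}}\right\}\right\}.\tag{1}
$$

The upper bound uses one label per image and no gold. The lower bound allows both gold and repetition. It applies, for example, to linear classifiers with any number of classes.

Formula (1) comes from a reduction that works for every annotator model. Each candidate classifier serves in turn as a provisional gold standard. It grades the annotators and then uses the grades to challenge the other candidates. A wrong gold standard cannot discredit the true classifier, because two responses from the same true class are exchangeable. The right one discredits every poor classifier.

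**Other Related Works.** Rates for bounded or known noise are studied in [9, 10], and PAC learning with repeated queries to a crowd in [11, 12]. Our two-hypothesis test is a form of likelihood-free hypothesis testing [13, 14], where learned scores are known to be optimal for several distribution classes [15]. Its solution in Sec. 3.3 adapts the heavy decoy symbols of [16] and the count normalization of [17]. The exponents $2/3$ and $3/4$ also occur in two-sample testing under Hellinger distance [18, 19]. We further borrow estimation by pairwise tests [20], antisymmetric betting scores [21], Owen's formula for the Shapley value [22] and Assouad's hypercube method.

## 2. Methods

We first describe the data and a testing problem, which we call the *exam*. We then turn any procedure that passes the exam with gold into a learner that has no gold. Throughout, $C$ denotes a constant whose value may change between occurrences.

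### 2.1. Noisy Observation Model

Images $x$ are drawn independently from an unknown law $\mu$ and have true class $f(x)\in[L]$. The classifier $f$ belongs to a known family $\mathcal F$ of Natarajan dimension at most $d$, where we take $d\ge L$. Classes are *balanced*: each has probability between $1/(2L)$ and $2/L$.

Each image goes to a uniformly random annotator $r\in[R]$, who reports label $i$ with probability $a^{(r)}_{ij}$ when the true class is $j$. The *response* $s=(r,i)$ therefore has law $a_j(r,i)=a^{(r)}_{ij}/R$. More generally, a *crowd* is any tuple $(a_1,\dots,a_L)$ of laws on a finite set, and an *annotator model* $\mathcal A$ is any set of crowds. This includes low-rank, sparse and hammer-spammer models.

The names of the classes need not be identifiable, so we set

$$\operatorname{err}(h)=\min_{\tau}\mu(\tau\circ h\ne f),$$

where $\tau$ ranges over permutations of $[L]$. Proposition 1 recovers the names under diagonal dominance.

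For laws $Q,Q'$, write

$$\Delta(Q,Q')=\sum_s\frac{(Q(s)-Q'(s))^2}{Q(s)+Q'(s)},\qquad H^2(Q,Q')=\sum_s\big(\sqrt{Q(s)}-\sqrt{Q'(s)}\big)^2 .$$

Then $H^2\le\Delta\le\min(2,2H^2)$, $H$ is a metric, and $H^2$ is subadditive over products. By Cauchy–Schwarz, every function $Z$ satisfies

$$(\mathbb E_QZ-\mathbb E_{Q'}Z)^2\le\Delta(Q,Q')\,(\mathbb E_QZ^2+\mathbb E_{Q'}Z^2).\tag{2}$$

We use two standard facts.

* $\mathcal F$ induces at most $(nL^2)^d$ labellings of $n$ points [23, Lemma 29.4].
* Suppose a family of sets induces at most $\Pi$ patterns on any $2n$ points. Then, with probability $1-\delta$, all its members satisfy $\mu(B)\le2\mu_n(B)+4\log(4\Pi/\delta)/n$, where $\mu_n$ is the empirical law [24, Theorem 5.1].

### 2.2. Joint Estimation of Annotator Scores and True Labels

**The exam.** For a pair of responses $\omega=(s,s')$, let $\bar\omega=(s',s)$. In the *$(k,t)$-exam* on classes $j<l$, an examiner receives gold data $G$, consisting of $k$ independent responses from every class. Then $t$ independent pairs are drawn from $a_j\otimes a_l$, and a fair coin decides whether all of them are reversed. The examiner sees the resulting pairs and guesses the coin.

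We call $\mathcal A$ *$(k,t)$-examinable*, for integers $k,t\ge1$, if for each $j<l$ some examiner has error probability at most $1/4$ on every crowd in $\mathcal A$.

**Scores.** A *score* is a function with $\psi(\bar\omega)=-\psi(\omega)$ and $|\psi|\le1/100$. Put $\psi^{[u]}=\psi-u\psi^2$ and $\gamma=10^{-6}/t$. A score is *good* for $(j,l)$ if

$$\mathbb E_{a_j\otimes a_l}\psi^{[12]}\ge\gamma.$$

Lemma 2 below computes good scores from gold data.

**The estimator.** Split $2n$ singly labelled images into two halves.

1. For each $g\in\mathcal F$, treat $g$ as the truth on the first half and compute scores $\psi^g_{jl}$ by Lemma 2. Set them to zero if some class has too few images.
2. For $h,g\in\mathcal F$, let $M(h,g)$ be a maximal set of disjoint pairs $(i,i')$ from the second half with $h(x_i)=h(x_{i'})$ and $g(x_i)<g(x_{i'})$. Choose it by a fixed rule that depends only on these labels.
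3. Output $\hat f\in\arg\min_h\max_gV(h,g)$, where

$$V(h,g)=\sum_{(i,i')\in M(h,g)}\Big[\big(\psi^g_{g(x_i)g(x_{i'})}\big)^{[6]}(s_i,s_{i'})-\frac\gamma4\Big].\tag{3}$$

Thus $V(h,g)$ is the evidence offered by $g$ that $h$ merges different classes. It depends on $h$ and $g$ only through their labels on the sample.

### 2.3. Motivation for the Min–Max Objective

For $2\le u\le14$ we have $|\psi^{[u]}|\le1$ and $(\psi^{[u]})^2\le2\psi^2$. Since $e^z\le1+z+z^2$ on $[-1,1]$,

$$\log\mathbb Ee^{\psi^{[u]}}\le\mathbb E\psi^{[u-2]},\qquad\log\mathbb Ee^{-\psi^{[u]}}\le-\mathbb E\psi^{[u+2]}.\tag{4}$$

Applying (2) to $\psi^{[u]}$ and using $\sqrt{xy}\le x/4+y$ gives

$$\mathbb E_Q\psi^{[u+2]}\le\mathbb E_{Q'}\psi^{[u-2]}+\Delta(Q,Q')/4.\tag{5}$$

Encode an examiner's guess as $+1$ for "not reversed" and $-1$ otherwise. Let $T(G,\omega_1,\dots,\omega_t)$ be half the difference between its mean guesses on these pairs and on their reversals, averaged over all orderings of the pairs. Then $|T|\le1$, $T$ is symmetric in the pairs, and $T$ changes sign when all pairs are reversed. If the examiner has error at most $1/4$, then $\mathbb ET\ge1/2$ on unreversed pairs.

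We first divide $T$ among the individual pairs, with $G$ held fixed.

**Lemma 1 (Single Pair).** *There is a function $\kappa(\omega_1;\omega_2,\dots,\omega_t)\in[-1,1]$ that is symmetric in its last $t-1$ arguments and changes sign when $\omega_1$ is reversed, such that the values $\kappa_i=\kappa(\omega_i;\omega_{-i})$ satisfy*

$$\sum_i\kappa_i=T,\qquad\sum_i\kappa_i^2\le3.$$

*Proof.* For $\sigma\in\{\pm1\}^t$, let $F(\sigma)$ be the value of $T$ after reversing the pairs with $\sigma_i=-1$. Let $\partial_iF$ be half the difference between its values at $\sigma_i=1$ and $\sigma_i=-1$. Write $\mathbb E_z$ for expectation over independent signs of mean $z$, and define

$$\kappa_i=\frac12\int_{-1}^1\mathbb E_z\partial_iF\,dz.$$

The bound $|\kappa_i|\le1$ and the symmetries are immediate. Since $\frac d{dz}\mathbb E_zF=\sum_i\mathbb E_z\partial_iF$, we get $\sum_i\kappa_i=(F(\mathbf1)-F(-\mathbf1))/2=T$.

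The functions $(\sigma_i-z)/\sqrt{1-z^2}$ are orthonormal, and their inner products with $F$ equal $\sqrt{1-z^2}\,\mathbb E_z\partial_iF$. The inequalities of Bessel and Minkowski now give

$$\Big(\sum_i\kappa_i^2\Big)^{1/2}\le\frac12\int_{-1}^1\frac{dz}{\sqrt{1-z^2}}=\frac\pi2<\sqrt3.\qquad\square$$

**Lemma 2 (Scores From Gold).** *If $\mathcal A$ is $(k,t)$-examinable and $\delta\le1/2$, there is a procedure that uses $C(k+t)\log(L/\delta)$ gold responses per class and, for every crowd in $\mathcal A$, returns good scores for all $j<l$ with probability at least $1-\delta$.*

*Proof.* Fix $j<l$. Because $T\le1$ and $\mathbb ET\ge1/2$, we have $\mathbb E[T\mid G]\ge1/4$ with probability at least $1/3$. Condition on such a $G$, and draw $K=10^4t$ further gold pairs $\omega_1,\dots,\omega_K$.

Let $\Psi(\omega)$ be the average of $\kappa(\omega;\omega_S)$ over all $(t-1)$-subsets $S\subset[K]$. Let $\Psi_i$ be the same average over subsets that avoid $i$, so that $\Psi=K^{-1}\sum_i\Psi_i$. Write $\langle\cdot\rangle$ for the mean over a fresh pair $\omega\sim a_j\otimes a_l$, and put $Z_i=\Psi_i(\omega_i)-\langle\Psi_i\rangle$. By Lemma 1,

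$$t\langle\Psi\rangle=U-\frac tK\sum_iZ_i,\tag{6}$$

where $U$ is the average of $T$ over all $t$-subsets. This U-statistic has variance at most $t/K$ [25]. By exchangeability $\mathbb E\kappa_1^2\le3/t$. Jensen's inequality then bounds both $\mathbb EZ_i^2$ and $\mathbb E\langle\Psi^2\rangle$ by $3/t$.

For the covariances, let $\nabla_i$ subtract the mean over $\omega_i$. These operators are commuting orthogonal projections, and $\nabla_iZ_i=Z_i$. Hence

$$\mathbb EZ_1Z_2=\mathbb E[(\nabla_2Z_1)(\nabla_1Z_2)]\le\mathbb E(\nabla_2Z_1)^2.$$

For fixed $\omega_1$, take the orthogonal Hoeffding decomposition

$$\kappa(\omega_1;\omega_S)-\langle\kappa(\cdot\,;\omega_S)\rangle=\sum_{B\subset S}v_{|B|}(\omega_B).$$

Averaging over $S\subset\{2,\dots,K\}$ gives $Z_1=\sum_Bp_{|B|}v_{|B|}(\omega_B)$, where $p_q=\binom{t-1}q/\binom{K-1}q\le2^{-q}$. The operator $\nabla_2$ keeps the sets $B$ that contain $2$. Therefore

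$$\mathbb E(\nabla_2Z_1)^2=\sum_q\frac{q\,p_q}{K-1}\binom{t-1}q\mathbb Ev_q^2\le\frac1{2(K-1)}\cdot\frac3t\le\frac3{Kt}.$$

It follows from (6) that $t\langle\Psi\rangle$ has mean at least $1/4$ and variance at most $14t/K$. By the inequalities of Chebyshev and Markov, with probability at least $0.8$ we have both $\langle\Psi\rangle\ge1/(8t)$ and $\langle\Psi^2\rangle\le30/t$. In that case the score $\psi=10^{-4}\Psi$ satisfies $\langle\psi^{[16]}\rangle\ge3\gamma$. Including the draw of $G$, this happens with probability at least $1/4$.

Produce $C\log(L/\delta)$ independent candidates in this way. Keep the one with the largest sum of $\psi^{[14]}$ over $v=\lceil Ct\log(L/\delta)\rceil$ fresh gold pairs. By (4), a candidate with $\langle\psi^{[16]}\rangle\ge3\gamma$ has sum at most $2\gamma v$ with probability at most $e^{-\gamma v}$. Likewise, a candidate that is not good has sum at least $2\gamma v$ with probability at most $e^{-\gamma v}$. A union bound over candidates and pairs of classes finishes the proof. The same gold can be used for all pairs. $\square$

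We state the guarantee for an arbitrary joint law of images and responses. Let $a(x)$ be the law of the response to $x$, let $a_j=\mathbb E[a(x)\mid f(x)=j]$, and put

$$\eta=\mathbb E\big(\Delta(a(x),a_{f(x)})-\gamma/4\big)_+ .$$

In the model of Sec. 2.1, $\eta=0$.

**Theorem 1 (Single Labels, No Gold).** *Let $\mathcal A$ be $(k,t)$-examinable and $0<\varepsilon,\delta\le1/2$. Suppose $f\in\mathcal F$ has balanced classes and $(a_1,\dots,a_L)\in\mathcal A$. If*

$$n\ge C\,(Lk+td/\varepsilon)\log(n/\delta),$$

*then $\operatorname{err}(\hat f)\le\varepsilon+Ct\eta$ with probability at least $1-\delta$.*

*Proof.* We allow a constant number of failure events of probability $\delta$ each, and rescale $\delta$ at the end.

By the Chernoff bound, every class has at least $n/(4L)$ images in the first half. Given the true classes, their responses are independent with laws $a_j$. So, by Lemma 2, all the scores $\psi^f_{jl}$ are good.

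Let $\eta_i=(\Delta(a(x_i),a_{f(x_i)})-\gamma/4)_+$, and let $W$ be the sum of the $\eta_i$ over the second half. Since $\eta_i\in[0,2]$, we have $\mathbb Ee^{W/2}\le e^{n\eta}$. Hence $W\le2n\eta+2\log(1/\delta)$.

Now condition on everything except the responses in the second half. A matched pair has law $Q=a(x_i)\otimes a(x_{i'})$. Comparing it with $Q_0=a_{f(x_i)}\otimes a_{f(x_{i'})}$ through $H^2$ gives

$$\Delta(Q,Q_0)/4\le\gamma/4+(\eta_i+\eta_{i'})/2.$$

If the pair belongs to $M(f,g)$, then $Q_0$ is symmetric, so every score has $Q_0$-mean zero. By (4) and (5),

$$\log\mathbb E_Qe^{\psi^{[6]}}\le\mathbb E_Q\psi^{[4]}\le\Delta(Q,Q_0)/4.$$

If the pair belongs to $M(h,f)$, its score is good, and

$$\log\mathbb E_Qe^{-\psi^{[6]}}\le-\mathbb E_Q\psi^{[8]}\le-\gamma+\Delta(Q,Q_0)/4.$$

The pairs of a matching are disjoint and hence independent. Let $\Pi=(2nL^2)^d$ and $\Lambda=\log(\Pi/\delta)$. Markov's inequality and a union bound over labellings give, for all $g$ and $h$,

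$$V(f,g)\le\frac W2+\Lambda,\qquad V(h,f)\ge\frac\gamma2|M(h,f)|-\frac W2-\Lambda.$$

Since $V(\hat f,f)\le\max_gV(f,g)$, we conclude that $|M(\hat f,f)|\le2(W+2\Lambda)/\gamma$.

By maximality, unmatched images with the same value of $\hat f$ have the same value of $f$. Thus some map $\tau:[L]\to[L]$ makes $\tau\circ\hat f$ agree with $f$ on all but $2|M(\hat f,f)|$ images of the second half. The sets $\{\tau\circ h\ne f\}$ induce at most $L^L\Pi$ patterns on $2n$ points. As $d\ge L$, the deviation bound of Sec. 2.1 yields

$$\varepsilon':=\mu(\tau\circ\hat f\ne f)\le Ct\Big(\eta+\frac{d\log(n/\delta)}n\Big).$$

It remains to make $\tau$ a permutation. At most $2L\varepsilon'$ classes have no preimage under $\tau$. So at most $2L\varepsilon'$ classes have several, and these have total mass at most $4\varepsilon'$. Choose a permutation that agrees with $\tau$ on all unique preimages. It gives $\operatorname{err}(\hat f)\le5\varepsilon'$. $\square$

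The proof never uses the number of parameters of $\mathcal A$, and it does not use diagonal dominance. The role of the latter is to name the classes, which can be done with the trace.

**Proposition 1 (Class Names and Confusion).** *In the CM model, suppose the mean CM satisfies $\bar a_{ii}\ge\bar a_{ij}+\zeta$ for all $j\ne i$, and $\operatorname{err}(\hat f)\le\varepsilon\le\zeta/(20L)$. Take $n'\ge CL\log(L/\delta)/\zeta^2$ fresh labels, and rename the classes of $\hat f$ to maximize the trace of the pooled empirical CM. With probability $1-\delta$, the renamed classifier satisfies $\mu(\hat f\ne f)\le\varepsilon$, and every annotator's empirical CM is entrywise within $4L\varepsilon+C\sqrt{RL\log(RL/\delta)/n'}$ of the truth.*

*Proof.* Under the best renaming, each predicted class has mass at least $1/(4L)$, and at most a fraction $4L\varepsilon\le\zeta/5$ of it is misclassified. The Chernoff and Hoeffding bounds give the stated accuracy for each annotator, and accuracy $2\zeta/5$ for the pooled matrix. Every diagonal entry of the pooled matrix is then strictly the largest in its row. Any other order of the columns therefore has smaller trace. $\square$

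## 3. Label Budgets

We now show that (1) gold and repeated labels cannot improve on Theorem 1 (Sec. 3.2), and (2) its bound becomes formula (1) for unrestricted CMs (Sec. 3.3).

### 3.1. Set-Up

We work in the image-independent model. A learner *succeeds* if it has error at most $\varepsilon$ with probability $0.9$, for every crowd in $\mathcal A$ and every balanced pair $(f,\mu)$. Let $n^*$ be the least number of singly labelled images with which some learner succeeds.

An *aided* learner with a budget of $n$ labels has three advantages. It knows $\mu$. It receives $\lceil n/L\rceil$ free gold responses from each class. It may also spend its budget on repeated labels, with any multiplicities that are fixed in advance and at most $\lceil n/L\rceil$. Each label comes from an independently drawn annotator, as in [6]. Let $n^*_{\rm aid}\le n^*$ be the least budget with which an aided learner succeeds.

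Lower bounds need $\mathcal F$ to be expressive. A *cube* on $c$ disjoint pairs of classes consists of distinct images of two kinds:

* one *anchor* for each of the $L$ classes;
* for each of the $c$ pairs $(j,l)$, a collection of $b$ *switches*, each an ordered pair of images.

We require that the switches can be labelled $(j,l)$ or $(l,j)$ in every combination by members of $\mathcal F$ that give each anchor its own class. The cube is *large* if $cb\ge d/C_0$ for a fixed constant $C_0$, on which $C$ may now depend.

**Two classes.** Every binary family of VC dimension $d\ge4$ has a large cube inside a shattered set.

**Linear classifiers.** On $\mathbb R^p$ with $p\ge6$, we may take $d=Lp$ [23, Theorem 29.7], and there is a large cube with $c=\lfloor L/2\rfloor$. To see this, give each pair of classes, and any leftover class, its own unit vector $v\in\mathbb R^2$. Use the images $(v,e_i)$ for $i\le p-2$ and class weights $(Kv,w_j)$. For large $K$, only the classes that share $v$ compete on these images, and the $w_j$ choose the winners freely. Two images per pair serve as anchors, and the rest form switches.

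### 3.2. Comparing with Gold Standards and Repeated Labels

**Lemma 3 (Learners Are Examiners).** *Suppose $\mathcal F$ has a cube with parameters $c,b$, that $\varepsilon\le c/(80L)$, and that an aided learner succeeds with budget $n$. Then there are $k,t\le C(n/L)\log L$ with $1\le t\le1600n\varepsilon/(cb)$, and $(k,t)$-examiners for the $c$ pairs, whose average error probability is at most $0.21$ on every crowd in $\mathcal A$.*

*Proof.* Give each switch image mass $w=40\varepsilon/(cb)$. Give the anchors the mass needed to bring every class to $1/L$. Each anchor then has mass at least $1/(2L)$, and $\mu$ does not depend on how the switches are set.

Set the switches uniformly at random and run the learner, obtaining $h$. Independently choose a uniform switch $(x,x')$, belonging to a pair $(j,l)$. Guess that it is set to $(j,l)$ exactly when $h$ takes the same value on $x$ and on the anchor of $j$.

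The guess is right if both images are classified correctly under the best permutation. When $\operatorname{err}(h)\le\varepsilon$, the image $x$ is misclassified with probability at most $\varepsilon/(wcb)=1/40$, and the anchor with probability at most $2L\varepsilon/c\le1/40$. So the guess fails with probability at most $0.15$.

An examiner for $(j,l)$ simulates this experiment, letting the hidden coin set the chosen switch. It takes responses to $x$ and $x'$ from the first and second coordinates of its exam pairs. All other responses come from its gold.

With $t=\lfloor40nw\rfloor$, Markov's inequality shows that the exam pairs run out with probability at most $2/40$. The number $X$ of labels requested in any one class satisfies $\mathbb E\exp(X/\lceil n/L\rceil)\le e^{e-1}$. Hence $k=\lceil n/L\rceil\lceil3+\log(100L)\rceil$ gold responses per class cover these requests and the free gold, except with probability $0.01$. The total error is at most $0.21$.

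An exam with $t=0$ has error $1/2$, so $t\ge1$. Also $t\le20n/L$. Thus $n\ge L/20$, which gives the stated bound on $k$. $\square$

**Theorem 2 (Any Annotator Model).** *Let $D=d/\varepsilon$ and*

$$\Gamma=\min\{Lk+Dt:\ \mathcal A\text{ is }(k,t)\text{-examinable}\}.$$

*Suppose $\varepsilon\le1/(80L)$ and $\mathcal F$ has a large cube on each single pair of classes. Then*

$$\frac{\Gamma}{C\log L}\le n^*_{\rm aid}\le n^*\le C\,\Gamma\log\Gamma.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, apply Lemma 3 with $c=1$ to each pair. Since examiners can ignore surplus data, $\mathcal A$ is examinable with $Lk\le Cn^*_{\rm aid}\log L$ and $Dt\le Cn^*_{\rm aid}$. $\square$

For two classes, this covers every annotator model and every family of finite VC dimension $d\ge4$. In particular, one label per image is optimal up to a logarithmic factor at every level of annotator quality.

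### 3.3. Cost of Modelling Individual Annotators

For $0<I\le1/16$, let $\mathcal A(R,I)$ consist of all crowds of $R$ annotators with

$$\Delta(a_j,a_l)=\frac1R\sum_{r,i}\frac{(a^{(r)}_{ij}-a^{(r)}_{il})^2}{a^{(r)}_{ij}+a^{(r)}_{il}}\ge I\qquad\text{for all }j\ne l.$$

The CMs are otherwise arbitrary. They may be singular, and their mean may carry no information. For $k>0$, put

$$B(k)=\min\{RL,\ k,\ k^2/R\},\qquad J(k)=\min\Big\{I,\ \frac{k^3I^4}{(RL)^2B(k)}\Big\},$$

and let $\ell=\log(L/I^2)$. The next two lemmas say that $J(k)$ is the usable information in one response after $k$ gold responses per class.

**Lemma 4 (An Examiner).** *$\mathcal A(R,I)$ is $(40k,t)$-examinable whenever $C/J(k)\le t\le k$.*

*Proof.* Use independent Poisson$(k)$ numbers of gold responses from classes $j$ and $l$. The supply runs out with probability at most $1/20$. Let $X_s$ and $X'_s$ be the counts of response $s$ in the two samples, and set

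$$Z_s=X_s+X'_s,\qquad\phi(s)=\frac{X_s-X'_s}{Z_s+1}.$$

Guess the sign of $Y=t^{-1}\sum_i(\phi(s_i)-\phi(s_i'))$. By symmetry, it suffices to analyse unreversed pairs.

Let $\lambda_s=k(a_j(s)+a_l(s))$ and $\rho_s=(a_j(s)-a_l(s))/(a_j(s)+a_l(s))$, omitting responses with $\lambda_s=0$. The values $\phi(s)$ are independent. Dropping the index $s$, the count $Z$ is Poisson$(\lambda)$, and given $Z$ the difference $X-X'$ is a sum of $Z$ independent signs of mean $\rho$. We have

$$\tfrac14\min(1,\lambda)\le\mathbb E\tfrac Z{Z+1}\le\min(1,\lambda),\qquad\mathbb E\tfrac1{Z+1}\le\tfrac1\lambda.$$

So both $\mathbb E[Z/(Z+1)^2]$ and $\operatorname{Var}(Z/(Z+1))$ are at most $\min(\lambda,1/\lambda)$. Conditioning on $Z$ gives

$$\mathbb E\phi=\rho\,\mathbb E\tfrac Z{Z+1},\qquad\operatorname{Var}\phi\le2\min(\lambda,1/\lambda),\qquad\mathbb E\phi^2\le\min(\lambda,1/\lambda)+\rho^2\min(1,\lambda).$$

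Write $S=\sum_s\lambda_s\rho_s^2\min(1,\lambda_s)$. There are $RL$ possible responses, $\sum_s\lambda_s=2k$, and $\lambda_s\le2k/R$. Hence $\sum_s\min(1,\lambda_s^2)\le4B(k)$. Given the gold, $Y$ has mean $k^{-1}\sum_s\lambda_s\rho_s\phi(s)$ and variance at most $(kt)^{-1}\sum_s\lambda_s\phi(s)^2$. Using $t\le k$, we obtain

$$\mathbb EY\ge\frac S{4k},\qquad\operatorname{Var}Y\le\frac{2S}{k^2}+\frac{S+4B(k)}{kt}\le\frac{4(S+B(k))}{kt}.$$

The numbers $e_s=\lambda_s\rho_s^2\le\lambda_s$ sum to at least $kI$. Half of this sum lies either on terms with $e_s\ge1$ or on the others. Using Cauchy–Schwarz in the second case,

$$S\ge\sum_s\min(e_s,e_s^2)\ge\tfrac14\min\{kI,(kI)^2/(RL)\}.$$

If $kI\ge RL$, then $B(k)\le kI$. Otherwise $(kI)^2/(RL)\le B(k)$. In both cases $S^2/(S+B(k))\ge kJ(k)/C$. By Chebyshev's inequality, the error is at most $1/20+C/(tJ(k))$. $\square$

**Lemma 5 (No Better Examiner).** *Suppose $(k,t)$-examiners for some disjoint pairs of classes have average error at most $0.21$ on every crowd in $\mathcal A(R,I)$. Then*

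$$t\,J(k+t)\ge1/(C\ell^3).$$

*For $L\ge4$, it suffices to assume this for crowds in which every CM is diagonally dominant.*

The proof is in Appendix A.

**Theorem 3 (Unrestricted Confusion Matrices).** *Let $\mathcal A=\mathcal A(R,I)$ and let $N$ be given by (1). For every $\mathcal F$,*

$$n^*\le CN\log N.$$

*If $\mathcal F$ has a large cube on $c$ pairs and $\varepsilon\le c/(80L)$, then*

$$n^*_{\rm aid}\ge N/(C\ell^6).$$

*For $L\ge4$, the lower bound holds even if every CM is known to be diagonally dominant. In particular, both bounds apply to linear classifiers for all $L\ge2$, $p\ge6$ and $\varepsilon\le1/240$.*

*Proof.* Substitution gives

$$nJ(n/L)=\min\Big\{nI,\ \max\Big\{\frac{n^4I^4}{P^3},\frac{n^3I^4}{P^2},\frac{n^2I^4}{PL}\Big\}\Big\}.$$

So $nJ(n/L)\ge D$ if and only if $n\ge N$. Also, $J$ is nondecreasing and $J(uk)\le u^3J(k)$ for $u\ge1$.

For the upper bound, take $k=\lceil CN/L\rceil$ and $t=\lceil CN/D\rceil\le k$. Lemma 4 applies, and $40Lk+Dt=O(N)$ because $N\ge D\ge L$. Now use Theorem 1.

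For the lower bound, let $n=n^*_{\rm aid}$. Lemma 3 gives $t\le Cn/D$ and $k+t\le C\ell n/L$. Lemma 5 then gives $D\le C\ell^6nJ(n/L)$. Thus $n'=C\ell^6n$ satisfies $n'J(n'/L)\ge D$, and so $n'\ge N$. $\square$

When $P\le D$, the rate is $D/I$ and does not depend on the number of annotators. When $P>D$, the three terms of the minimum in (1) correspond to workloads of more than $L^2$, between $L$ and $L^2$, and fewer than $L$ images per annotator. For fixed $I$ and $P\gg D$, we have $N=O(P^{2/3}D^{1/3})$. The classifier can therefore be learned from far fewer labels than the CMs have entries.

## 4. Discussion and Conclusion

We determined the number of labels needed to learn from singly labelled crowds, up to logarithmic factors. A family of classifiers that contains the truth is statistically as useful as a gold standard, apart from naming the classes. For structured annotator models, such as the low-rank and taxonomy-based CMs suggested in [1], Theorem 2 reduces the question to a testing problem without images.

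Several limitations remain. Objective (3) searches over pairs of labellings, and we do not know whether an efficient method attains (1). The lower bounds assume that annotators are drawn at random and that repetitions are planned in advance, so adaptive routing may do better. We assumed balanced classes. Ambiguous images and misspecified classifiers enter only through the term $Ct\eta$ in Theorem 1, whereas [6] bounds excess risk for two classes and [8] estimates soft class probabilities. Optimal rates for those goals are not settled here.

## A. Confusion matrices of the hard crowd

We prove Lemma 5. The hard annotators distinguish two similar classes only through rare personal mistakes, and these are hidden among uninformative decoy mistakes.

**Construction.** First let $L\ge4$. Extend the given pairs to $\lfloor L/2\rfloor$ disjoint pairs. A leftover class is always labelled correctly. For a pair $(j,l)$, call the other $z=\lfloor L/2\rfloor-1\ge L/5$ pairs of labels its *slots*. Put

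$$m=\frac{2(k+t)}R,\quad\theta=\max(1,m),\quad\alpha=\frac{2I}z,\quad\beta=\frac{\theta}{100\max(\theta,z)},\quad\nu=\frac1{8\theta\ell}.$$

Independently for every pair and annotator, give each slot $u$ a uniform sign $\sigma_u$ and a Bernoulli$(\beta)$ variable $o_u$. These are independent, except that we condition on $\sum_uo_u\le\theta\ell$. Encode classes $j,l$ as $y=+1,-1$. The annotator reports the two labels $u^\pm$ of slot $u$ with probabilities

$$\tfrac12\big[\nu o_u+\alpha(1\pm y\sigma_u)\big].$$

The total mass of the slots is at most $1/8+2I\le1/4$, and it depends on neither $y$ nor $\sigma$. The remaining mass is split equally between labels $j$ and $l$.

Classes from different pairs, including a leftover class, have $\ell_1$ distance at least $1$ and hence $\Delta\ge1/2$. Call a pair *clean* if at least half of its $Rz$ variables $o_u$ vanish. A clean pair has $\Delta(a_j,a_l)\ge z\alpha=2I$. Since $\mathbb Eo_u\le\beta\le0.01$, each pair is clean with probability at least $0.98$.

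In each CM, every diagonal entry is a maximum of its row. Mixing in a small multiple of the identity makes the dominance strict and, if all pairs are clean, keeps the separation above $I$. By continuity, the assumed error bound therefore holds for every constructed crowd whose pairs are all clean.

For $L\in\{2,3\}$, take the pair to be $(1,2)$ and use $z=1$ with two auxiliary symbols $u^\pm$. Then report label $1$ for $u^+$ and label $2$ for every other outcome. A third class is always labelled correctly. A clean pair still has separation at least $\alpha/2=I$. An examiner for these merged responses is also an examiner for the unmerged ones, so the argument below applies unchanged.

**Reduction to one response.** Average the error over random crowds whose pairs are all clean. Some given pair $(j,l)$ has error at most $0.21$. Dropping the conditioning on this pair raises the error to at most $0.23$. Gold from other classes is independent of this pair's parameters, so it can be treated as the examiner's own randomness.

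Thus $\mathbb ET\ge1/2$, where the expectation includes the crowd. Lemma 1 and exchangeability give $\mathbb E\kappa_1\ge1/(2t)$ and $\mathbb E\kappa_1^2\le3/t$.

Let $Q_{yy'}$ be the law of all the examiner's data when $\omega_1\sim a_y\otimes a_{y'}$ and the other pairs are unreversed. By (2) and the antisymmetry of $\kappa_1$, we have $\Delta(Q_{jl},Q_{lj})\ge1/(6t)$. Put

$$J'=\Delta(Q_{jl},Q_{ll})=\Delta(Q_{ll},Q_{lj}).$$

The triangle inequality for $H$ gives $\Delta(Q_{jl},Q_{lj})\le8J'$, so $tJ'\ge1/48$. We will show that

$$J'\le4I\qquad\text{and}\qquad J'\le C\ell^3I^4\,\frac{m\theta\max(\theta,z)}{z^3}.\tag{7}$$

The last fraction equals $m^3/(z^2\min\{z,m,m^2\})$. So (7) implies $J'\le C\ell^3J(k+t)$, which proves the lemma.

**The information in one response.** The laws $Q_{jl}$ and $Q_{ll}$ differ in the class of a single response. Let bars denote posterior means given the other responses, of which there are at most $2(k+t)$. Fix one annotator and one slot, with parameters $(\sigma,o)$. By symmetry,

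$$J'=2z\alpha^2\,\mathbb E\frac{\bar\sigma^2}{\nu\bar o+\alpha}.\tag{8}$$

The function $x^2/y$ is jointly convex. We may therefore also reveal the parameters of all other slots and annotators, which can only increase (8).

Let $n_r$ count the responses of this annotator. Let $n_1$ of them fall in the slot and $n_0$ on the labels $j,l$. If $n_1=0$, then $\bar\sigma=0$. Since $\mathbb En_r\le m$,

$$J'\le2z\alpha\min(1,m)=4Im/\theta.$$

This proves the first bound in (7). If $2\alpha>\nu$, then $32\ell I\theta/z>1$, and multiplying by the cube of this quantity proves the second. Assume from now on that $2\alpha\le\nu$.

Suppose first that the annotator's other slots have $\sum o_u>\theta\ell-1$, which forces $o=0$. Since $z\beta\le\theta/100$, the exponential Markov inequality bounds the probability of this event by

$$\frac{\exp((e-1)\theta/100+1-\theta\ell)}{0.99}\le3e^{-\ell}=\frac{3I^2}L.$$

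The denominator accounts for the conditioning in the construction. On this event $\Pr(n_1\ge1)\le m\alpha$. Its contribution to (8) is thus at most $6z\alpha^2mI^2/L\le24mI^4/z^2$, which is within (7).

Otherwise, before the responses are seen, $\sigma$ is uniform and $o$ is an independent Bernoulli$(\beta)$ variable. Write $\mathbb E_0$ for expectation under this law. The likelihood is proportional to

$$\mathcal L=(1-\nu o/v)^{n_0}\prod_{i=1}^{n_1}\big(\nu o+\alpha(1+\xi_i\sigma)\big),$$

where the $\xi_i$ are observed signs and $v\ge3/4$ is the mass on labels $j,l$ when $o=0$. For $n_1\ge1$,

$$\mathbb E_0[o\mathcal L]\ge\beta\nu^{n_1}e^{-2\nu n_r},$$

$$|\mathbb E_0[\sigma\mathcal L]|\le\tfrac12(2\alpha)^{n_1}+\tfrac12\big[(\nu+2\alpha)^{n_1}-\nu^{n_1}\big]\le\alpha\nu^{n_1-1}3^{n_1}.$$

Because $\mathbb E_0\mathcal L\ge\mathbb E_0[o\mathcal L]$, it follows that

$$\frac{\bar\sigma^2}{\nu\bar o+\alpha}\le\frac{\alpha^2}{\beta^2\nu^3}\,n_1\,9^{n_1}e^{4\nu n_r}.$$

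Given all parameters, the responses are independent. Each comes from this annotator with probability $1/R$ and lands in this slot with probability $(\nu o+\alpha)/R\le2\nu/R$. Expanding $n_1$ as a sum of indicators and using $m\nu\le1$,

$$\mathbb E\big[n_19^{n_1}e^{4\nu n_r}\big]\le Cm(\nu o+\alpha)(1+C\nu/R)^{mR}\le Cm(\nu o+\alpha).$$

Finally, $\alpha/(\beta\nu)\le\max(50,1600I\ell)\le100\ell$. So the average of the last bound over $o$ is at most $C\ell m\beta\nu$. The remaining contribution to (8) is therefore at most

$$\frac{C\ell\,zm\,\alpha^4}{\beta\nu^2}\le C\ell^3I^4\,\frac{m\theta\max(\theta,z)}{z^3}.$$

This proves (7) and Lemma 5. $\square$
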